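\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cnd}{Condition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\operatorname{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rf}{\mathcal{R}_n^{f}}
\newcommand{\Rp}{\mathcal{R}_n^{p}}
\allowdisplaybreaks

\begin{document}

\title[Atomic deconvolution with dependent errors]{Deconvolution for an atomic distribution with dependent errors: interpolation and rates of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_j=Y_j+Z_j,$ $j=1,\ldots,n,$ where the hidden variables $Y_j$ are i.i.d., vanish with probability $p$ and otherwise have a density $f$ of Sobolev smoothness $\alpha.$ Let the errors $Z_j$ form a stationary Gaussian sequence with a bounded spectral density $s.$ For independent errors the minimax squared risks for $f$ and $p$ are of order $(\log n)^{-\alpha}$ and $(\log n)^{-\alpha-1/2}.$ We prove that, for $p$ bounded away from zero and one, these remain the minimax rates if and only if $1/s$ is integrable, and that otherwise strictly faster rates are attainable. We find the exact rates when $s$ has finitely many zeros of finite order. For a random walk observed with noise they are the squares of the rates above. If $s$ vanishes near the origin, the rates are polynomial. One estimator, which does not use $s,$ attains all these rates. The gain is due to the atom: for $p=0$ there is none, provided $\log s$ is integrable. For the random walk and its integrated versions we also give explicit estimators that attain the faster rates when the error distribution is unknown and not necessarily normal.
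\end{abstract}


\maketitle

\section{Introduction}
\label{intro}

Suppose that we observe
\begin{equation*}
X_j=Y_j+Z_j,\qquad j=1,\ldots,n.
\end{equation*}
The hidden variables $Y_j$ are independent with common distribution $p\delta_0+(1-p)f(x)dx,$ where $\delta_0$ is the unit mass at zero and $f$ is a probability density. The errors $Z_j$ form a stationary sequence independent of the $Y_j$'s. The goal is to estimate $p$ and $f.$ For i.i.d.\ errors this is the deconvolution problem for an atomic distribution of \citet{ejs} and \citet{lee}, whose rates of convergence were found by \citet{ges}. If the errors are normal and $f$ has Sobolev smoothness $\alpha,$ the minimax mean integrated square error for $f$ and the minimax mean square error for $p$ are of order
\begin{equation}
\label{iidrates}
(\log n)^{-\alpha}\qquad\text{and}\qquad(\log n)^{-(\alpha+1/2)}.
\end{equation}
The first is also the rate of classical deconvolution, cf.\ \citet{fan}, so with independent errors the atom neither helps nor harms. We will show that with dependent errors it can help a great deal, and we will determine exactly when it does.

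Dependence is already present in the biological example that motivates the model in \citet{lee} and \citet{ges}. There the fitness $S_j$ of a virus lineage is recorded daily, and its change $Y_j=S_j-S_{j-1}$ is zero unless a mutation with an effect has occurred. If the records are $W_j=S_j+\zeta_j$ with i.i.d.\ measurement errors $\zeta_j,$ then the observed changes carry the errors $Z_j=\zeta_j-\zeta_{j-1},$ and these are not independent. The same random plus noise structure, with normal jumps, is the change-point model of \citet{cz}. More generally, let $\nabla$ be the backward difference operator and let $\nabla^dS_j=Y_j$ for an integer $d\geq1,$ so that $S$ is a piecewise polynomial trend with random knots. Then
\begin{equation}
\label{walk}
X_j=\nabla^dW_j=Y_j+\nabla^d\zeta_j.
\end{equation}
Other examples come from empirical Bayes denoising and multiple testing, where $p$ is the proportion of null effects and the errors of neighbouring coordinates are often correlated.

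We now explain where the gain comes from. Write $\phi_\xi$ for the characteristic function of a random variable $\xi$ and $\phi_g$ for the Fourier transform of a function $g,$ so that $\phi_Y=p+(1-p)\phi_f.$ Extend all sequences to $j\in\mathbb Z.$ For a finitely supported real sequence $t$ put $t\cdot X=\sum_jt_jX_j.$ If $Z$ is centred Gaussian, then
\begin{equation}
\label{Phi}
\Phi(t)=\ex[e^{it\cdot X}]=e^{-Q(t)/2}\prod_j\phi_Y(t_j),\qquad Q(t)=\var[t\cdot Z].
\end{equation}
The usual estimators use sequences $t$ with one nonzero entry $u,$ and so see $\phi_Y(u)$ damped by a factor $e^{-cu^2}.$ In the model \eqref{walk} with $d=1$ and standard normal $\zeta_j,$ take instead $t_j=u(1-|j|/m)_+.$ Then $Q(t)=2u^2/m.$ The price is about $2m$ additional factors $\phi_Y(t_j).$ Without an atom these can be arbitrarily small, but with an atom they are typically close to $p.$ The damping is thus roughly $p^{2m}e^{-u^2/m},$ which for $m$ proportional to $|u|$ is $e^{-c|u|}.$ Normal errors then act like Cauchy errors. In general, minimising $Q(t)$ for given $t_0$ is the problem of interpolating $Z_0$ from its neighbours.

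Our estimators are based on the empirical version of \eqref{Phi}. Let $M=\lceil\log n\rceil,$ and for $t$ supported on $\{-M,\ldots,M\}$ put
\begin{equation*}
\Phi_{emp}(t)=\frac1{n-2M}\sum_{k=M+1}^{n-M}\exp\Big(i\sum_jt_jX_{k+j}\Big).
\end{equation*}
Let $I_k=[kL,(k+1)L],$ with a constant $L\geq1$ given in \eqref{L} below. A \emph{cell} is a set of the form
\begin{equation*}
\mathcal C=\{t:\ t_j\in I_{k_j}\text{ for }j\in A,\ \ t_j=0\text{ for }j\notin A\},
\end{equation*}
where $A\subset\{-M,\ldots,M\}$ is nonempty and the $k_j$ are integers with $|k_j|\leq n^{1/10}.$ Let $\|\cdot\|_{\mathcal C}$ be the $L_2$-norm with respect to the uniform distribution on $\mathcal C,$ and set
\begin{equation*}
\rho_n(\Phi_1,\Phi_2)=\max_{\mathcal C}\|\Phi_1-\Phi_2\|_{\mathcal C}.
\end{equation*}
Write $\Phi_{p,f,s}$ for \eqref{Phi} when $Z$ has spectral density $s.$ Our first estimator is a triple $(\hat p_n,\hat f_n,\hat s_n)$ in the parameter set $\Theta\times\mathcal S$ of Section \ref{results} such that
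\begin{equation}
\label{md}
\rho_n(\Phi_{emp},\Phi_{\hat p_n,\hat f_n,\hat s_n})\leq\inf_{\Theta\times\mathcal S}\rho_n(\Phi_{emp},\Phi_{p,f,s})+n^{-1/3}.
\end{equation}
To make it measurable, we take the first such triple in a fixed countable $\rho_n$-dense subset.

In the model \eqref{walk} there is an explicit alternative, which does not need normality. Fix a smooth function $\psi$ that equals zero on $(-\infty,0]$ and one on $[1,\infty).$ Let $m=\lfloor\kappa'\log n\rfloor$ for a small constant $\kappa'>0,$ and let $T=Lm^d/\|\psi^{(d)}\|_\infty.$ For $u\in[0,T],$ $\xi\in[0,L]^{2m}$ and $l\in\{d,d+1\},$ let $t^{l}(u,\xi)$ be the sequence with entries
\begin{equation}
\label{ladder}
u\psi(\tfrac1m)+\xi_1,\ldots,u\psi(\tfrac mm)+\xi_m,\ \underbrace{u,\ldots,u}_{l\text{ times}},\ u\psi(\tfrac mm)+\xi_{m+1},\ldots,u\psi(\tfrac1m)+\xi_{2m}
\end{equation}
at the positions $1,\ldots,2m+l$ and zeros elsewhere. Passing from $l=d$ to $l=d+1$ multiplies $\ex[e^{it\cdot X}]$ by exactly $\phi_Y(u),$ whatever the distribution of $\zeta_j.$ We therefore put $\Psi_l=\Phi_{emp}(t^l(u,\cdot))$ and
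\begin{equation*}
\check\phi_n(u)=\frac{\langle\Psi_{d+1},\Psi_d\rangle}{\|\Psi_d\|^2}\,1_{[\|\Psi_d\|\geq n^{-1/4}]},
\end{equation*}
where the inner product and the norm refer to the uniform distribution of $\xi.$ We extend $\check\phi_n$ to $[-T,0)$ by complex conjugation. Let $\check p_n$ be the point of the interval $[p_*,p^*]$ of Condition \ref{par} nearest to $(2/T)\int_{T/2}^T\operatorname{Re}\check\phi_n(u)du,$ and let
\begin{equation}
\label{fcheck}
\check f_n(x)=\frac1{2\pi}\int_{-T}^Te^{-iux}\,\frac{\check\phi_n(u)-\check p_n}{1-\check p_n}\,du.
\end{equation}
These last two steps follow \citet{ejs} and \citet{ges}.

Deconvolution from dependent observations has been studied by, among others, \citet{cdt} and \citet{kulik}. There the estimators use the marginal distribution of the data, and the question is whether the rates for independent data survive. Fourier estimators of the null proportion and of an unknown null variance are due to \citet{jincai} and \citet{caijin}. The last step in our proof of Theorem \ref{upper} uses their observation that the atom identifies this variance. \citet{han} estimate the prior in a Gaussian sequence model with correlated errors. Unknown error distributions are handled through joint characteristic functions by \citet{br}, with an application to a random walk plus noise, and by \citet{gassiat}, for light-tailed signals with dependent components. \citet{garnier}, also motivated by mutation accumulation, considers several compound Poisson processes observed with unknown noise. Cancelling the error factor in a ratio of characteristic functions is a familiar device in this literature, and the weights in \eqref{ladder} resemble the pre-averaging weights of \citet{jacod}. To our knowledge, the improvement of \eqref{iidrates} by the atom, the criterion for it and the rates below are new.

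Section \ref{results} contains the results and Section \ref{proofs} their proofs. Four technical lemmas are collected in the Appendix.

\section{Results}
\label{results}

We use the class of densities of \citet{ges}, and require the atom to be present.

\begin{cnd}
\label{par}
The pair $(p,f)$ belongs to $\Theta=[p_*,p^*]\times\Sigma(\alpha,K_\Sigma).$ Here $0<p_*<p^*<1,$ the constants $\alpha$ and $K_\Sigma$ are positive, and $\Sigma(\alpha,K_\Sigma)$ is the set of probability densities $f$ with
\begin{equation*}
\|f\|_{(\alpha)}^2=\int_{-\infty}^\infty|\phi_f(u)|^2(1+|u|^{2\alpha})du\leq K_\Sigma.
\end{equation*}
\end{cnd}

The constant in the definition of the estimators is
\begin{equation}
\label{L}
L=\max(1,4K_\Sigma/p_*^2).
\end{equation}
Let $\nu$ be the uniform probability distribution on $[-\pi,\pi],$ viewed as a circle.

\begin{cnd}
\label{gauss}
The sequence $Z$ is centred, stationary and Gaussian, with covariances $\gamma_j=\int e^{ij\lambda}s(\lambda)d\nu(\lambda).$ Its spectral density belongs to the set $\mathcal S$ of even measurable functions with $0\leq s\leq K_s$ and $\int s\,d\nu>0.$
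\end{cnd}

Both conditions are in force unless stated otherwise. With $\F t(\lambda)=\sum_jt_je^{ij\lambda}$ we have $Q(t)=\int|\F t|^2s\,d\nu.$ The mean square error of the best interpolation of $Z_0$ from its $2m$ nearest neighbours is
\begin{equation*}
v_m(s)=\min\{Q(t):\ t_0=1,\ t_j=0\text{ for }|j|>m\}\in(0,K_s].
\end{equation*}
By a theorem of \citet{kolm},
\begin{equation}
\label{kolm}
v_m(s)\downarrow\Big(\int\frac{d\nu}{s}\Big)^{-1}\quad\text{as }m\to\infty,
\end{equation}
where the limit is zero if the integral diverges. The sequence $Z$ is called \emph{minimal} if the limit is positive.

\begin{rem}
We write $a_n\lesssim b_n$ if $a_n\leq Cb_n$ for all large $n,$ and $a_n\asymp b_n$ if also $b_n\lesssim a_n.$ Implied constants, the meaning of `large', and the generic constants $c,C>0$ may depend on $\alpha,K_\Sigma,p_*,p^*$ and $K_s,$ but never on $(p,f).$ In Theorems \ref{criterion}--\ref{noatom} they may also depend on $s,$ and in Theorem \ref{blind} on $d,c_\zeta$ and $\psi.$ \qed
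\end{rem}

Our first theorem bounds the risk in terms of the interpolation error.

\begin{thm}
\label{upper}
There is a constant $\kappa\in(0,1)$ with the following property. Let
\begin{equation*}
T_n(s)=\min\bigg\{n^\kappa,\ \Big(\frac{\kappa\log n}{v_{\lfloor\kappa\log n\rfloor}(s)}\Big)^{1/2}\bigg\}.
\end{equation*}
Then, uniformly in $s\in\mathcal S,$ the estimator \eqref{md} satisfies
\begin{equation*}
\sup_\Theta\ex\big[\|\hat f_n-f\|_2^2\big]\lesssim T_n(s)^{-2\alpha},\qquad
\sup_\Theta\ex\big[(\hat p_n-p)^2\big]\lesssim T_n(s)^{-(2\alpha+1)}.
\end{equation*}
\end{thm}

The estimator \eqref{md} does not use $s.$ We compare it with all estimators that may use $s,$ that is, with the minimax risks
\begin{equation*}
\Rf(s)=\inf_{\tilde f_n}\sup_\Theta\ex\big[\|\tilde f_n-f\|_2^2\big],\qquad
\Rp(s)=\inf_{\tilde p_n}\sup_\Theta\ex\big[(\tilde p_n-p)^2\big]
\end{equation*}
for known $s.$

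\begin{thm}
\label{lower}
There is a constant $c_0>0$ with the following property. Let $x_n\in(0,1]$ satisfy $\nu\{s<x_n\}\leq c_0/\log n,$ and put
\begin{equation*}
U_n=\Big(\log n\int\frac{d\nu}{s+x_n}\Big)^{1/2}.
\end{equation*}
Then $\Rf(s)\gtrsim U_n^{-2\alpha}$ and $\Rp(s)\gtrsim U_n^{-(2\alpha+1)}.$
\end{thm}

The next two theorems are our main results. The first identifies all bounded spectral densities for which \eqref{iidrates} is optimal.

\begin{thm}
\label{criterion}
Let $s\in\mathcal S.$

(i) If $Z$ is minimal, i.e.\ $\int s^{-1}d\nu<\infty,$ then
\begin{equation*}
\Rf(s)\asymp(\log n)^{-\alpha},\qquad\Rp(s)\asymp(\log n)^{-(\alpha+1/2)}.
\end{equation*}

(ii) If $Z$ is not minimal, then
\begin{equation*}
\Rf(s)=o\big((\log n)^{-\alpha}\big),\qquad\Rp(s)=o\big((\log n)^{-(\alpha+1/2)}\big).
\end{equation*}
\end{thm}

To obtain exact rates in case (ii) we impose some regularity. The following condition covers every ARMA sequence, and every fractional or seasonal ARMA sequence with a bounded spectral density. Distances are measured along the circle.

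\begin{cnd}
\label{zeros}
The function $s$ is bounded above and below by positive multiples of $\prod_{k=1}^rw_k(|\lambda-\lambda_k|).$ Here $\lambda_1,\ldots,\lambda_r$ are distinct points of the circle, and each $w_k:[0,\infty)\to[0,\infty)$ is nondecreasing, is positive on $(0,\infty)$ and satisfies $w_k(2x)\leq Cw_k(x).$
\end{cnd}

Under this condition, for real $m\geq1$ put
\begin{equation*}
s_m(\lambda)=\prod_{k=1}^rw_k\Big(|\lambda-\lambda_k|+\frac1m\Big),\qquad J(m)=\int\frac{d\nu}{s_m}.
\end{equation*}

\begin{thm}
\label{exact}
Under Condition \ref{zeros},
\begin{equation*}
\Rf(s)\asymp\big(J(\log n)\log n\big)^{-\alpha},\qquad\Rp(s)\asymp\big(J(\log n)\log n\big)^{-(\alpha+1/2)}.
\end{equation*}
In particular, if $w_k(x)=x^{2d_k}$ with $d_k\geq0$ and $d=\max_kd_k,$ then
\begin{equation*}
J(\log n)\log n\asymp
\begin{cases}
\log n,&\text{if }d<1/2,\\
\log n\,\log\log n,&\text{if }d=1/2,\\
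(\log n)^{2d},&\text{if }d>1/2.
\end{cases}
\end{equation*}
\end{thm}

In the model \eqref{walk} with $N(0,\sigma^2)$ measurement errors, $s(\lambda)=\sigma^2|1-e^{i\lambda}|^{2d}.$ The minimax rates are then $(\log n)^{-2d\alpha}$ and $(\log n)^{-d(2\alpha+1)}.$ For the virus lineage, where $d=1,$ these are the squares of the rates \eqref{iidrates}.

Zeros of infinite order lead beyond logarithmic rates. For every monotone spectral density we can determine the order of the logarithm of the risk.

\begin{thm}
\label{monotone}
Let $s\in\mathcal S$ be nondecreasing on $[0,\pi],$ and put
\begin{equation*}
r_n=\sup_{0<h\leq1}\min\Big\{h\log n,\ \log\frac{K_s}{s(h)}\Big\}.
\end{equation*}
Then
\begin{equation*}
-\log\Rf(s)\asymp-\log\Rp(s)\asymp\log\log n+r_n.
\end{equation*}
In particular, the risks are $O(n^{-c})$ for some $c>0$ if and only if $s$ vanishes in a neighbourhood of zero.
\end{thm}

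For instance, $s(\lambda)=\exp(-|\lambda|^{-b})$ with $b>0$ gives $r_n\asymp(\log n)^{b/(1+b)}.$

\begin{rem}
All upper bounds in Theorems \ref{criterion}--\ref{monotone} are derived from Theorem \ref{upper}. They are therefore attained by the single estimator \eqref{md}, without knowledge of $s$ and without a separate sample of errors. We make no claim that this estimator is easy to compute. For non-minimal spectral densities outside Condition \ref{zeros}, the exact order of the risk remains open. \qed
\end{rem}

The next theorem shows that these gains are due to the atom, and that the assumption $p_*>0$ cannot be dropped. It applies to every $s$ satisfying Condition \ref{zeros}, and to the last example when $b<1.$

\begin{thm}
\label{noatom}
Let $s\in\mathcal S$ satisfy $\int\log s\,d\nu>-\infty,$ and let $p=0.$ Then
\begin{equation*}
\inf_{\tilde f_n}\sup_{f\in\Sigma(\alpha,K_\Sigma)}\ex\big[\|\tilde f_n-f\|_2^2\big]\gtrsim(\log n)^{-\alpha}.
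\end{equation*}
\end{thm}

Finally we return to the model \eqref{walk} and replace Condition \ref{gauss} by the following one.

\begin{cnd}
\label{zeta}
The errors are $Z_j=\nabla^d\zeta_j$ with a known integer $d\geq1.$ The $\zeta_j$ are i.i.d.\ with an unknown distribution such that $|\phi_\zeta(u)|\geq c_\zeta$ for $|u|\leq2^{d+1}L,$ where $c_\zeta\in(0,1)$ is given.
\end{cnd}

\begin{thm}
\label{blind}
Assume Conditions \ref{par} and \ref{zeta}. If $\kappa'>0$ is small enough, depending only on $p_*$ and $c_\zeta,$ then uniformly in the distribution of $\zeta_j$
\begin{equation*}
\sup_\Theta\ex\big[\|\check f_n-f\|_2^2\big]\lesssim(\log n)^{-2d\alpha},\qquad
\sup_\Theta\ex\big[(\check p_n-p)^2\big]\lesssim(\log n)^{-d(2\alpha+1)}.
\end{equation*}
These rates are minimax over the class described by the two conditions.
\end{thm}

\begin{rem}
The estimators $\check p_n$ and $\check f_n$ do not depend on $\alpha.$ Condition \ref{zeta} involves no symmetry, no moments and no information on the tails of $\phi_\zeta.$ It even allows $\phi_\zeta$ to have compact support, in which case the marginal distribution of $X_j$ does not in general determine $(p,f).$ \qed
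\end{rem}

\begin{rem}
If the initial values $S_{1-d},\ldots,S_0$ in \eqref{walk} are unknown and unrestricted, our lower bounds also hold for estimators based on $W_{1-d},\ldots,W_n.$ Indeed, give the initial values the uniform distribution on $[-b,b]^d.$ As $b\to\infty,$ the total variation distance between the law of $(W_{1-d},\ldots,W_0,X_1,\ldots,X_n)$ and the product of this uniform distribution with the law of $(X_1,\ldots,X_n)$ tends to zero. \qed
\end{rem}

\section{Proofs}
\label{proofs}

We start with three elementary facts. Put $a=p_*/2.$ By the triangle inequality and \eqref{L}, every interval $I$ of length $L$ satisfies
\begin{equation}
\label{atom}
\Big(\frac1L\int_I|\phi_Y(u)|^2du\Big)^{1/2}\geq p-\sqrt{K_\Sigma/L}\geq a.
\end{equation}
Thus $\phi_Y$ may have zeros, but it is never small on average. Next, for every $T>0,$
\begin{equation}
\label{tail}
\int_{|u|\geq T}|\phi_f(u)|^2du\leq K_\Sigma T^{-2\alpha}.
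\end{equation}
Finally, for every number $\tilde p<1$ and every function $\tilde\phi,$
\begin{equation}
\label{identity}
\frac{\tilde\phi-\tilde p}{1-\tilde p}-\phi_f=\frac{\tilde\phi-\phi_Y+(p-\tilde p)(1-\phi_f)}{1-\tilde p}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $C_1=3+2K_sL^2+2\log(1/a),$ and fix $\kappa>0$ such that
\begin{equation}
\label{kappa}
\kappa C_1<1/12,\qquad\kappa(2\alpha+3)<1/2.
\end{equation}
Write $m=\lfloor\kappa\log n\rfloor$ and $T=T_n(s).$ Since $v_m\leq K_s,$ we have $T\to\infty$ uniformly in $s.$ Quantities that belong to the triple $(\hat p_n,\hat f_n,\hat s_n)$ carry a hat, and we drop the index $n.$

By Lemma \ref{conc} of the Appendix and \eqref{md}, with probability at least $1-1/n$
\begin{equation}
\label{close}
\rho_n(\Phi,\hat\Phi)\leq\eta:=3n^{-1/3}.
\end{equation}
Both losses are bounded on $\Theta,$ and $1/n\leq T^{-(2\alpha+1)}.$ It therefore suffices to deduce from \eqref{close} that $|\hat p-p|\lesssim T^{-\alpha-1/2}$ and $\|\hat f-f\|_2\lesssim T^{-\alpha}.$ The rest of the proof is deterministic. Put
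\begin{equation*}
D=\hat\gamma_0-\gamma_0,\qquad\chi(u)=\hat\phi_Y(u)e^{-Du^2/2},\qquad\|g\|_{I_k}^2=\frac1L\int_{I_k}|g(u)|^2du.
\end{equation*}

\emph{Step 1: covariances at nonzero lags.} The cells with $A=\{0\}$ give $\|\phi_X-\hat\phi_X\|_{I_k}\leq\eta$ for $k=0,1,$ where $\phi_X(u)=\phi_Y(u)e^{-\gamma_0u^2/2}.$ In particular,
\begin{equation}
\label{start}
\|\phi_Y-\chi\|_{I_0}\lesssim\eta.
\end{equation}
For $1\leq|j|\leq M$ let $\mathcal C$ be the cell with $A=\{0,j\}$ and $(t_0,t_j)=(u,w)\in I_1^2.$ On this cell $\Phi=\phi_X(u)\phi_X(w)e^{-\gamma_juw},$ and similarly for $\hat\Phi.$ All covariances are at most $K_s$ in absolute value, so
\begin{equation*}
\big\|\phi_X(u)\phi_X(w)\big(e^{-\gamma_juw}-e^{-\hat\gamma_juw}\big)\big\|_{\mathcal C}\leq\eta+2e^{4K_sL^2}\eta.
\end{equation*}
By the mean value theorem the left-hand side is at least $\|\phi_X\|_{I_1}^2L^2e^{-4K_sL^2}|\hat\gamma_j-\gamma_j|,$ and $\|\phi_X\|_{I_1}\geq ae^{-2K_sL^2}$ by \eqref{atom}. Hence
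\begin{equation}
\label{cov}
\max_{1\leq|j|\leq M}|\hat\gamma_j-\gamma_j|\lesssim\eta.
\end{equation}

\emph{Step 2: $\phi_Y$ and $\chi$ are locally almost proportional.} Take a minimiser in the definition of $v_m,$ divide it by an entry of largest modulus, and shift that entry to position zero. This gives a sequence $b$ with
\begin{equation*}
b_0=1,\qquad|b_j|\leq1,\qquad Q(b)\leq v_m,
\end{equation*}
supported on a set $A$ of $2m+1$ consecutive integers that contains zero. Note that $A\subset\{-M,\ldots,M\}.$

Fix an integer $k$ with $1\leq k\leq T/L.$ Consider the sequences $t=(u,\xi)$ supported on $A$ with
\begin{equation*}
u=t_0\in I_{k-1}\cup I_k,\qquad\xi=(t_j)_{j\in A\setminus\{0\}}\in\prod_{j\in A\setminus\{0\}}I_{\lfloor kb_j\rfloor}.
\end{equation*}
They form two cells, because $k\leq n^\kappa\leq n^{1/10}.$ Each such $t$ satisfies $|t_j-kLb_j|\leq L$ on $A,$ so that
\begin{equation}
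\label{Qbound}
Q(t)/2\leq T^2v_m+K_sL^2(2m+1)\leq\kappa(1+2K_sL^2)\log n+K_sL^2.
\end{equation}
Let $G(\xi)=\prod_{j\neq0}\phi_Y(t_j).$ By \eqref{atom}, the average of $|G|^2$ over $\xi$ is at least $a^{4m}.$ Moreover,
\begin{equation*}
\hat Q(t)-Q(t)=Du^2+2u\beta(\xi)+R(\xi),\qquad\beta(\xi)=\sum_{j\neq0}(\hat\gamma_j-\gamma_j)t_j,
\end{equation*}
where $R(\xi)$ does not depend on $u.$ By \eqref{Phi},
\begin{equation}
\label{rankone}
e^{Q(t)/2}\big(\Phi(t)-\hat\Phi(t)\big)=\phi_Y(u)G(\xi)-\chi(u)e^{-u\beta(\xi)}\hat G(\xi)e^{-R(\xi)/2}.
\end{equation}
Let $E(\xi)$ be the sum of the squared norms $\|\cdot\|_{I_{k-1}}^2$ and $\|\cdot\|_{I_k}^2$ of \eqref{rankone}, regarded as a function of $u.$ By \eqref{close}, \eqref{Qbound} and the definition of $C_1,$ the average of $E$ is at most $C\eta^2n^{2\kappa C_1}$ times the average of $|G|^2.$ Hence there is a point $\xi$ with $G(\xi)\neq0$ and $E(\xi)\leq C\eta^2n^{2\kappa C_1}|G(\xi)|^2.$ Dividing by $G(\xi),$ we obtain a complex number $z_k$ such that
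\begin{equation*}
\|\phi_Y-z_k\chi e^{-u\beta(\xi)}\|_{I_l}\lesssim\eta n^{\kappa C_1},\qquad l=k-1,k.
\end{equation*}
By \eqref{cov}, on these two intervals $|u\beta(\xi)|\lesssim\eta m(T+L)^2\lesssim\eta n^{\kappa C_1}.$ By \eqref{kappa}, $\eta n^{\kappa C_1}=o(n^{-1/4}).$ Multiplying by $e^{u\beta(\xi)}$ and using $|\phi_Y|\leq1,$ we conclude that for large $n$
\begin{equation}
\label{local}
\|\phi_Y-z_k\chi\|_{I_l}\leq n^{-1/4},\qquad l=k-1,k.
\end{equation}

\emph{Step 3: the factors $z_k$ are close to one.} Put $z_0=1.$ By \eqref{start}, the bound \eqref{local} also holds for $k=l=0.$ For $k\geq1,$ \eqref{local} and \eqref{atom} give
\begin{equation*}
\|(z_{k-1}-z_k)\chi\|_{I_{k-1}}\leq2n^{-1/4},\qquad\|z_k\chi\|_{I_{k-1}}\geq a/2.
\end{equation*}
Thus $z_k\neq0$ and $|z_{k-1}/z_k-1|\leq4n^{-1/4}/a.$ Multiplying these ratios and using $Tn^{-1/4}\to0,$ we get
\begin{equation*}
|1/z_k-1|\leq(1+4n^{-1/4}/a)^k-1\lesssim Tn^{-1/4}.
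\end{equation*}
Since $\|z_k\chi\|_{I_k}\leq2,$ it follows that $\|\phi_Y-\chi\|_{I_k}\lesssim Tn^{-1/4}$ for $0\leq k\leq T/L.$ These intervals cover $[0,T],$ so by \eqref{kappa}
\begin{equation}
\label{global}
\int_0^T|\phi_Y-\chi|^2du\lesssim T^3n^{-1/2}\leq T^{-2\alpha}.
\end{equation}

\emph{Step 4: the variance $\gamma_0.$} Let $\delta=T^{-\alpha-1/2}$ and $\|g\|_*^2=(2/T)\int_{T/2}^T|g|^2du.$ By \eqref{tail} and \eqref{global},
\begin{equation}
\label{three}
\|\phi_Y-p\|_*+\|\hat\phi_Y-\hat p\|_*+\|\phi_Y-\chi\|_*\lesssim\delta.
\end{equation}
For large $n,$ both $\|\chi\|_*$ and $\|\hat\phi_Y\|_*$ therefore lie in $[a,2].$ On $[T/2,T]$ the factor $e^{-Du^2/2}$ is at most $e^{-|D|T^2/8}$ if $D\geq0,$ and at least $e^{|D|T^2/8}$ if $D<0.$ Hence $|D|T^2\leq8\log(2/a).$ The factor is thus bounded above and away from zero on $[0,T],$ and \eqref{three} yields
\begin{equation*}
\|p-\hat pe^{-Du^2/2}\|_*\lesssim\delta.
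\end{equation*}
On $[T/2,T]$ the function $\hat pe^{-Du^2/2}$ is monotone, and its derivative has modulus at least $c|D|T.$ Its $\|\cdot\|_*$-distance from any constant is therefore at least $c|D|T^2.$ We obtain first $|D|T^2\lesssim\delta,$ and then $|\hat p-p|\lesssim\delta.$

It also follows that $|\chi-\hat\phi_Y|\lesssim\delta$ on $[0,T].$ By \eqref{global} and $T\delta^2=T^{-2\alpha},$ we get $\int_0^T|\hat\phi_Y-\phi_Y|^2du\lesssim T^{-2\alpha}.$ Now \eqref{identity} and conjugate symmetry give $\int_{-T}^T|\phi_{\hat f}-\phi_f|^2du\lesssim T^{-2\alpha}.$ The frequencies $|u|>T$ are covered by \eqref{tail}, applied to $f$ and to $\hat f.$ Parseval's identity completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $q$ and $V_i$ be as in Lemma \ref{reduction}, and take $c_0$ from Lemma \ref{chernoff}. Put
\begin{equation*}
w=\frac{q^2}9\Big(\int\frac{d\nu}{s+x_n}\Big)^{-1},\qquad T^2=\frac{8\log n}{w}=\frac{72}{q^2}U_n^2.
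\end{equation*}
Then $T\to\infty,$ because $s+x_n\leq K_s+1.$ By Lemma \ref{chernoff},
\begin{equation*}
\sum_{i=1}^n\ex\big[e^{-T^2V_i/4}\big]\leq ne^{-T^2w/4}+\sum_{i=1}^n\pr(V_i<w)\lesssim\frac1n.
\end{equation*}
Thus \eqref{condT} holds for large $n,$ and Lemma \ref{reduction} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{criterion}]
The upper bounds in (i) follow from Theorem \ref{upper} and $v_m\leq K_s.$ If $1/s$ is integrable, then $s>0$ almost everywhere. Hence a sequence $x_n$ as in Theorem \ref{lower} exists, and $U_n^2\leq\log n\int s^{-1}d\nu.$ This gives the lower bounds in (i). In case (ii), $v_m\to0$ by \eqref{kolm}. Therefore $T_n(s)^2/\log n\to\infty,$ and Theorem \ref{upper} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Regularising a doubling weight at the scale $1/m$ is a standard device in approximation theory, cf.\ \citet{mt}. The doubling property implies that $w_k(y)/w_k(x)$ is bounded by a constant times a fixed power of $y/x$ for $y\geq x>0.$ Consequently $J(cm)\asymp J(m)$ for every fixed $c>0,$ and $J(m)$ grows at most polynomially. Furthermore,
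\begin{equation*}
|\lambda-\lambda_k|+1/m\leq(|\lambda-\theta-\lambda_k|+1/m)(1+m|\theta|),
\end{equation*}
so there is a $\beta>0$ such that for all $\lambda,$ $\theta$ and $m\geq1$
\begin{equation}
\label{slow}
s_m(\lambda)\leq C(1+m|\theta|)^\beta s_m(\lambda-\theta).
\end{equation}

We first prove the upper bounds. Fix an integer $l$ with $2l>\beta+1.$ For an integer $m\geq1$ let $K_m(\theta)$ be the multiple of $(\sin(m'\theta/2)/\sin(\theta/2))^{2l}$ with $\int K_md\nu=1,$ where $m'=\lfloor m/l\rfloor+1.$ This Jackson kernel is a trigonometric polynomial of degree at most $m,$ and $0\leq K_m(\theta)\leq Cm(1+m|\theta|)^{-2l}.$ Hence
\begin{equation*}
P(\lambda)=\int\frac{K_m(\theta)}{s_m(\lambda-\theta)}\,d\nu(\theta)=\sum_{|j|\leq m}b_je^{ij\lambda}
\end{equation*}
has $b_0=J(m),$ and $0\leq P\leq C/s_m$ by \eqref{slow}. Take $t_j=\operatorname{Re}b_j/b_0.$ Since $Z$ is real and $s\leq Cs_m,$
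\begin{equation*}
v_m\leq Q(t)\leq\frac{\ex[|b\cdot Z|^2]}{J(m)^2}=\frac1{J(m)^2}\int P^2s\,d\nu\leq\frac C{J(m)}.
\end{equation*}
Thus $T_n(s)^2\gtrsim J(\log n)\log n,$ and Theorem \ref{upper} gives the upper bounds.

For the lower bounds let $m=C_2\log n,$ with $C_2$ so large that the set $E=\bigcup_k\{\lambda:|\lambda-\lambda_k|<1/m\}$ has $\nu(E)\leq c_0/\log n.$ Outside $E$ we have $s\geq cs_m$ by the doubling property. Take $x_n=c\inf_\lambda s_m(\lambda),$ decreasing $c$ if necessary so that $x_n\leq1.$ Then $\{s<x_n\}\subset E.$ By \eqref{slow}, $s_m\leq Cx_n$ on some arc of length $1/m,$ so that $1/(mx_n)\leq CJ(m).$ Therefore
\begin{equation*}
\int\frac{d\nu}{s+x_n}\leq\frac{\nu(E)}{x_n}+CJ(m)\lesssim J(\log n),
\end{equation*}
and Theorem \ref{lower} gives the lower bounds.

If $w_k(x)=x^{2d_k},$ then $J(m)\asymp\int_0^1(x+1/m)^{-2d}dx.$ This is of order $1,$ $\log m$ and $m^{2d-1}$ in the three cases.
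\end{proof}

\begin{proof}[Proof of Theorem \ref{monotone}]
We begin with the upper bounds on the risks. Let $m=\lfloor\kappa\log n\rfloor$ and $0<h\leq1.$ With $\mathsf T_m$ the Chebyshev polynomial of degree $m,$ put
\begin{equation*}
P(\lambda)=\mathsf T_m\Big(\frac{\cos(\lambda/2)}{\cos(h/2)}\Big)^2=\sum_{|j|\leq m}b_je^{ij\lambda}.
\end{equation*}
The coefficients $b_j$ are real, and $P\leq1$ for $h\leq|\lambda|\leq\pi.$ Since $1/\cos(h/2)\geq\cosh(h/2),$ we have $P(0)\geq\cosh^2(mh/2)\geq e^{mh}/4.$ Since $P\geq0,$ we have $|b_j|\leq b_0,$ and hence $\max P\leq(2m+1)b_0.$ Thus $P/b_0$ is at most $2m+1$ everywhere, and at most $4(2m+1)e^{-mh}$ for $|\lambda|\geq h.$ The choice $t=b/b_0$ shows that
\begin{equation*}
v_m\leq(2m+1)^2\big(s(h)+16K_se^{-2mh}\big).
\end{equation*}
For large $n$ we have $2m\geq\kappa\log n,$ so optimising over $h$ gives $v_m\lesssim(\log n)^2e^{-\kappa r_n}.$ As also $v_m\leq K_s,$ we get $v_m\leq K_s^{3/4}v_m^{1/4}\lesssim(\log n)^{1/2}e^{-\kappa r_n/4}.$ Together with $0\leq r_n\leq\log n,$ this implies $\log T_n(s)\gtrsim\log\log n+r_n.$ Now apply Theorem \ref{upper}.

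For the lower bounds it suffices, by Lemma \ref{reduction}, to find $T\geq T_0$ that satisfies \eqref{condT} and $\log T\lesssim\log\log n+r_n.$ Put $h=(r_n+1)/\log n,$ and let $h_0$ be as in Lemma \ref{remez}. If $h>h_0,$ then $r_n\gtrsim\log n.$ In this case take $T=n^2,$ for which \eqref{condT} is trivial. If $h\leq h_0,$ then $h\log n>r_n$ and the definition of $r_n$ imply $s(h)\geq K_se^{-r_n}.$ By Lemma \ref{remez}, $\pr(V_i<w)\leq n^{-2}$ for $w=ce^{-Cr_n}.$ Then $T^2=8w^{-1}\log n$ satisfies \eqref{condT}, as in the proof of Theorem \ref{lower}.

Finally, if $s(h)=0$ for some $h\in(0,1],$ then $r_n\geq h\log n.$ Otherwise $r_n\leq\max\{h\log n,\log(K_s/s(h))\}$ for every $h\in(0,1]$ by monotonicity, so that $r_n=o(\log n).$ This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{noatom}]
Let $\varphi_\tau$ be the $N(0,\tau^2)$ density, with $\tau$ so large that $\|\varphi_\tau\|_{(\alpha)}^2\leq K_\Sigma/4.$ For large $T$ put
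\begin{equation*}
f_0=\varphi_\tau,\qquad f_1(x)=\varphi_\tau(x)(1+\epsilon\sin Tx),\qquad\epsilon=c_1T^{-\alpha}.
\end{equation*}
The Fourier transform of $\varphi_\tau(x)\sin Tx$ consists of two Gaussian functions centred at $\pm T.$ Hence $f_1\in\Sigma(\alpha,K_\Sigma)$ for a small constant $c_1>0,$ and $\|f_1-f_0\|_2\asymp T^{-\alpha}.$

Let $\ex_0$ refer to $f_0.$ Under $f_0$ the sequences $X$ and $Y$ are jointly stationary and Gaussian. The residuals $Y_k-\ex_0[Y_k\mid X],$ where we condition on the whole sequence $X=(X_j)_{j\in\mathbb Z},$ are independent of $X$ and have spectral density $\tilde s=\tau^2s/(\tau^2+s).$ By the Szeg\H{o}--Kolmogorov formula, see \citet{kolm}, their one-step prediction error from the infinite past is $v=\exp\int\log\tilde s\,d\nu>0.$ Therefore, given $X$ and $Y_1,\ldots,Y_{k-1},$ the variable $Y_k$ is normal with variance at least $v.$ For $T^2=4v^{-1}\log n$ this gives
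\begin{equation*}
\big|\ex_0[\sin TY_k\mid X,Y_1,\ldots,Y_{k-1}]\big|\leq e^{-T^2v/2}=n^{-2}.
\end{equation*}
The products $\Lambda_k=\prod_{j=1}^k(1+\epsilon\sin TY_j)$ are nonnegative, so by induction on $k$
\begin{equation*}
(1-n^{-2})^k\leq\ex_0[\Lambda_k\mid X]\leq(1+n^{-2})^k.
\end{equation*}
The likelihood ratio of the observations under $f_1$ and $f_0$ is $\ex_0[\Lambda_n\mid X_1,\ldots,X_n].$ It thus tends to one uniformly, and the total variation distance between the two laws tends to zero. The two-point bound, see Section 2.2 and Theorem 2.2 in \citet{tsyb}, shows that the minimax risk is at least $cT^{-2\alpha}.$
\end{proof}

\begin{proof}[Proof of Theorem \ref{blind}]
Choose $\kappa'\leq1/3$ with $2\kappa'\log(1/(ac_\zeta))<1/8.$ For large $n$ the sequences \eqref{ladder} are then supported on $\{1,\ldots,M\}.$ Summation by parts gives
\begin{equation*}
\ex[e^{it\cdot X}]=\prod_j\phi_Y(t_j)\prod_j\phi_\zeta\big((\Delta^dt)_j\big),\qquad(\Delta t)_j=t_j-t_{j+1}.
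\end{equation*}
Fix $u\in[0,T],$ and let $\Phi_l(\xi)$ be this expression at $t=t^l(u,\xi).$ Each $(\Delta^dt)_j$ is computed from $d+1$ consecutive entries of $t.$ Such a window cannot contain entries from both sides of the central block $u,\ldots,u.$ The windows of $t^{d+1}$ are therefore those of $t^d,$ together with one constant window, whose difference is zero. Hence
\begin{equation}
\label{ratio}
\Phi_{d+1}=\phi_Y(u)\Phi_d.
\end{equation}
For $\xi=0,$ each window consists of consecutive values of $u\psi(j/m),$ in direct or reverse order. For general $\xi$ it follows that
\begin{equation*}
|(\Delta^dt)_j|\leq um^{-d}\|\psi^{(d)}\|_\infty+2^dL\leq2^{d+1}L.
\end{equation*}
For $l=d$ at most $2m+2d$ of these differences are nonzero. We bound the corresponding factors by Condition \ref{zeta} and apply \eqref{atom} to each coordinate of $\xi.$ For large $n$ this gives
\begin{equation}
\label{denominator}
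\|\Phi_d\|\geq|\phi_Y(u)|^da^{2m}c_\zeta^{2m+2d}\geq n^{-1/8}|\phi_Y(u)|^d.
\end{equation}

Let $E=\|\Psi_d-\Phi_d\|+\|\Psi_{d+1}-\Phi_{d+1}\|.$ The summands of $\Phi_{emp}(t)$ have modulus one, and two of them are independent if their indices differ by more than $2M+d.$ Hence $\ex[E^2]\lesssim n^{-1}\log n.$ If $\|\Psi_d\|\geq n^{-1/4},$ then by \eqref{ratio} and the Cauchy--Schwarz inequality
\begin{equation*}
|\check\phi_n(u)-\phi_Y(u)|\leq\frac{\|\Psi_{d+1}-\phi_Y(u)\Psi_d\|}{\|\Psi_d\|}\leq n^{1/4}E.
\end{equation*}
Otherwise $\check\phi_n(u)=0,$ and $|\phi_Y(u)|^d\leq n^{1/8}(n^{-1/4}+E)$ by \eqref{denominator}. With Jensen's inequality, the two cases together give
\begin{equation}
\label{pointwise}
\sup_{|u|\leq T}\ex\big[|\check\phi_n(u)-\phi_Y(u)|^2\big]\lesssim n^{-1/(4d)}.
\end{equation}

By \eqref{tail} and the Cauchy--Schwarz inequality, the average of $\phi_Y$ over $[T/2,T]$ differs from $p$ by at most $CT^{-\alpha-1/2}.$ Since $T\asymp(\log n)^d,$ \eqref{pointwise} yields $\ex[(\check p_n-p)^2]\lesssim T^{-(2\alpha+1)}.$ By \eqref{fcheck}, \eqref{identity}, \eqref{tail} and Parseval's identity,
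\begin{equation*}
\ex\big[\|\check f_n-f\|_2^2\big]\lesssim Tn^{-1/(4d)}+T\,\ex[(\check p_n-p)^2]+T^{-2\alpha}\lesssim T^{-2\alpha}.
\end{equation*}
A normal distribution with a small enough variance satisfies Condition \ref{zeta}, so the matching lower bounds follow from Theorem \ref{exact}.
\end{proof}

\appendix
\section*{Appendix A}

Conditions \ref{par} and \ref{gauss} are assumed throughout.

\begin{lem}
\label{conc}
For all large $n,$ uniformly over $\Theta\times\mathcal S,$
\begin{equation*}
\pr\big(\rho_n(\Phi_{emp},\Phi)>n^{-1/3}\big)\leq1/n.
\end{equation*}
\end{lem}

\begin{proof}
On every cell $\sum_j|t_j|\leq B:=(2M+1)L(n^{1/10}+1).$ Write $(Z_1,\ldots,Z_n)=\Gamma^{1/2}G,$ where $G$ is a standard normal vector and the covariance matrix $\Gamma$ has norm at most $K_s.$ Each partial derivative of $\Phi_{emp}(t)$ with respect to an observation has modulus at most $B/(n-2M).$ Hence $\Phi_{emp}(t)$ is a Lipschitz function of $G$ with constant $CB/\sqrt n.$ Changing one $Y_j$ changes it by at most $2(2M+1)/(n-2M)\leq CB/n.$ By the triangle inequality, $N_{\mathcal C}=\|\Phi_{emp}-\Phi\|_{\mathcal C}$ has the same two properties.

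We use four standard inequalities, all of which can be found in \citet{blm}. The Gaussian Poincar\'e inequality given $Y,$ and the Efron--Stein inequality for $\ex[\Phi_{emp}(t)\mid Y],$ show that $\ex[|\Phi_{emp}(t)-\Phi(t)|^2]\leq CB^2/n.$ Thus $\ex[N_{\mathcal C}]\leq CB/\sqrt n=o(n^{-1/3}).$ Gaussian concentration given $Y,$ and the bounded differences inequality for $\ex[N_{\mathcal C}\mid Y],$ show that
\begin{equation*}
\pr\big(N_{\mathcal C}>\ex[N_{\mathcal C}]+x\big)\leq2\exp(-cnx^2/B^2).
\end{equation*}
For $x=n^{-1/3}/2$ the right-hand side is at most $2\exp(-cn^{2/15}/(\log n)^2).$ There are at most $(2n^{1/10}+2)^{2M+1}\leq\exp(C(\log n)^2)$ cells, and a union bound finishes the proof.
\end{proof}

The lower bounds depend on an interpolation problem in which a random set of the neighbours is blurred. Let $q=(1-p_*)/2,$ and let $\omega_1,\ldots,\omega_n$ be independent Bernoulli variables with mean $q.$ We regard vectors in $\mathbb R^n$ as sequences supported on $\{1,\ldots,n\},$ and define
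\begin{equation*}
V_i=\min\Big\{Q(t)+\sum_{j\neq i}\omega_jt_j^2:\ t\in\mathbb R^n,\ t_i=1\Big\}.
\end{equation*}

\begin{lem}
\label{reduction}
There are constants $c>0$ and $T_0\geq1$ such that, if $T\geq T_0$ and
\begin{equation}
\label{condT}
\sum_{i=1}^n\ex\big[e^{-T^2V_i/4}\big]\leq T^{1/2},
\end{equation}
then $\Rf(s)\geq cT^{-2\alpha}$ and $\Rp(s)\geq cT^{-(2\alpha+1)}.$
\end{lem}

\begin{proof}
As in \citet{ges}, we exchange part of the atom for a flat-top kernel. Let $H$ be a real even Schwartz function with $\phi_H=1$ on $[-1,1].$ Let $g$ be the standard Cauchy density, and choose $A\geq1$ with $|H|\leq Ag.$ Write $H_T(x)=TH(Tx)$ and $g_T(x)=Tg(Tx).$ Fix $\tau>1$ such that the $N(0,\tau^2)$ density satisfies $\|\varphi_\tau\|_{(\alpha)}^2\leq K_\Sigma/4.$ With $\epsilon=c_1T^{-\alpha-1/2}$ put
\begin{equation*}
\mu_0=p_*\delta_0+(1-p_*-A\epsilon)\varphi_\tau+A\epsilon g_T,\qquad\mu_1=\mu_0+\epsilon(\delta_0-H_T),
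\end{equation*}
where densities are identified with measures. Take $c_1\leq\min(q/A,p^*-p_*).$ Then $\mu_0$ and $\mu_1$ are probability measures, both at least $q\varphi_\tau.$ Their atoms $p_0=p_*$ and $p_1=p_*+\epsilon$ lie in $[p_*,p^*].$ The corresponding densities satisfy
\begin{equation*}
\|f_l\|_{(\alpha)}\leq\|\varphi_\tau\|_{(\alpha)}+\frac{c_1}{1-p^*}\big(A\|g\|_{(\alpha)}+\|H\|_{(\alpha)}\big),\qquad l=0,1,
\end{equation*}
so they belong to $\Sigma(\alpha,K_\Sigma)$ if $c_1$ is small. Furthermore, $(1-p_1)(f_1-f_0)=\epsilon(f_0-H_T)$ and $\|H_T\|_2=\sqrt T\|H\|_2.$ Hence $\|f_1-f_0\|_2\geq cT^{-\alpha}$ for $T\geq T_0.$ By the two-point bound it remains to show that the laws of $(X_1,\ldots,X_n)$ under $\mu_0$ and $\mu_1$ are at total variation distance at most $1/2.$

Let $\|\cdot\|_{TV}$ be the total variation norm of a signed measure. We first claim that
\begin{equation}
\label{smoothing}
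\|(\delta_0-H)*N(0,w)\|_{TV}\leq Ce^{-w/4},\qquad w\geq0.
\end{equation}
This is clear for $w\leq1.$ For $w>1,$ the Fourier transform $k(u)=(1-\phi_H(u))e^{-wu^2/2}$ vanishes on $[-1,1].$ For $|u|\geq1,$
\begin{equation*}
|k(u)|+|k'(u)|\leq C(1+wu^2)e^{-wu^2/2}\leq Ce^{-w/4}e^{-u^2/8}.
\end{equation*}
By the Cauchy--Schwarz inequality and Parseval's identity, the norm in \eqref{smoothing} is at most $C(\|k\|_2+\|k'\|_2).$ The claim follows.

Now let $P_i$ be the law of the observations when the $Y_j$ are independent, with law $\mu_1$ for $j\leq i$ and $\mu_0$ for $j>i.$ We compare $P_{i-1}$ with $P_i.$ Since $\mu_l\geq q\varphi_\tau$ and $\tau>1,$ for $j\neq i$ we can write
\begin{equation*}
Y_j=\omega_jG_j+Y_j'.
\end{equation*}
Here the pairs $(\omega_j,Y_j'),$ the standard normal variables $G_j,$ the variable $Y_i$ and the sequence $Z$ are mutually independent. Let $\mathcal G$ be the $\sigma$-field generated by $(\omega_j,Y_j',Z_j+\omega_jG_j),$ $j\neq i.$ The observations $X_j$ with $j\neq i$ are $\mathcal G$-measurable. Given $\mathcal G,$ the variable $Z_i$ is normal. Its conditional variance is the error of its best linear predictor from the variables $Z_j+\omega_jG_j,$ and this equals $V_i.$ Only the law of $Y_i$ differs between $P_{i-1}$ and $P_i.$ Conditioning on $\mathcal G$ and rescaling by $T,$ we therefore get from \eqref{smoothing} that
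\begin{equation*}
\|P_i-P_{i-1}\|_{TV}\leq\ex\big[\|(\mu_1-\mu_0)*N(0,V_i)\|_{TV}\big]\leq C\epsilon\,\ex\big[e^{-T^2V_i/4}\big].
\end{equation*}
Summing over $i$ and using \eqref{condT} gives $\|P_n-P_0\|_{TV}\leq Cc_1,$ where $C$ depends only on $H.$ This is at most $1/2$ for small $c_1.$
\end{proof}

The last two lemmas are uncertainty principles. They express that a sequence whose Fourier transform is concentrated on a small set cannot be small on a random set of positive density. The first is a randomised relative of the inequalities of \citet{ds}. The second is a discrete inequality of Logvinenko--Sereda type, cf.\ \citet{kov}.

\begin{lem}
\label{chernoff}
Let $c_0=q^2(1-q)/9$ and $n\geq2.$ If $x\in(0,1]$ and $\nu\{s<x\}\leq c_0/\log n,$ then for every $i$
\begin{equation*}
\pr\bigg(V_i<\frac{q^2}9\Big(\int\frac{d\nu}{s+x}\Big)^{-1}\bigg)\leq\frac1{(1-q)n^2}.
\end{equation*}
\end{lem}

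\begin{proof}
We use the following consequence of the matrix Chernoff inequality, Theorem 1.1 in \citet{tropp}. Let $B_j$ be finitely many independent positive semidefinite $n\times n$ matrices with $\|B_j\|\leq R,$ and let $\mu=\|\sum_j\ex[B_j]\|.$ Then for $0\leq y\leq1$
\begin{equation}
\label{tropp}
\pr\Big(\Big\|\sum_jB_j\Big\|\geq(1+y)\mu\Big)\leq n\exp\Big(-\frac{y^2\mu}{3R}\Big).
\end{equation}

Let $\Pi$ be the symmetric $n\times n$ matrix of the quadratic form $t\mapsto\int_{\{s<x\}}|\F t|^2d\nu.$ Then $0\leq\Pi\leq I,$ and the diagonal entries of $\Pi$ equal $\nu\{s<x\}\leq R:=c_0/\log n.$ Let $\Omega=\operatorname{diag}(\omega_1,\ldots,\omega_n)$ and $\Omega'=I-\Omega.$ With $e_j$ the unit vectors,
\begin{equation*}
\Pi^{1/2}\Omega'\Pi^{1/2}=\sum_{j=1}^n(1-\omega_j)\Pi^{1/2}e_je_j^\top\Pi^{1/2}.
\end{equation*}
The summands have norm at most $R,$ and the sum has mean $(1-q)\Pi.$ We add the deterministic matrix $(1-q)(I-\Pi),$ split into equal summands of norm at most $R,$ so that $\mu=1-q.$ By \eqref{tropp} with $y=q,$ the event
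\begin{equation*}
\mathcal A=\{\|\Pi^{1/2}\Omega'\|^2\leq1-q^2\}
\end{equation*}
has probability at least $1-n^{-2}.$

On $\mathcal A,$ every $t\in\mathbb R^n$ satisfies, in the Euclidean norm,
\begin{equation*}
q\|\Omega't\|\leq\|(I-\Pi)^{1/2}\Omega't\|\leq\|(I-\Pi)^{1/2}t\|+\|\Omega t\|.
\end{equation*}
Hence $\|t\|^2\leq8q^{-2}(\|(I-\Pi)^{1/2}t\|^2+\|\Omega t\|^2).$ Since $x\|(I-\Pi)^{1/2}t\|^2\leq Q(t)$ and $x\leq1,$
\begin{equation*}
\int|\F t|^2(s+x)d\nu=Q(t)+x\|t\|^2\leq\frac9{q^2}\big(Q(t)+\|\Omega t\|^2\big).
\end{equation*}
If $t_i=1,$ then $\int|\F t|d\nu\geq1.$ By the Cauchy--Schwarz inequality the left-hand side is then at least $(\int(s+x)^{-1}d\nu)^{-1}.$ The event in the lemma is therefore disjoint from $\mathcal A\cap\{\omega_i=0\}.$ It is also independent of $\omega_i,$ so its probability multiplied by $1-q$ is at most $n^{-2}.$
\end{proof}

\begin{lem}
\label{remez}
Let $s$ be nondecreasing on $[0,\pi],$ and put $h_0=q/(8e).$ There are constants $c,C>0$ such that for all large $n,$ all $h\in(0,h_0]$ and all $i$
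\begin{equation*}
\pr\big(V_i<c\,s(h)n^{-Ch}\big)\leq n^{-2}.
\end{equation*}
\end{lem}

\begin{proof}
We may assume that $s(h)>0.$ Let $B$ consist of all integers outside $\{1,\ldots,n\}$ and all $j\neq i$ with $\omega_j=1.$ Put $N=\lceil32q^{-2}\log n\rceil.$ By Hoeffding's inequality, a binomial variable with parameters $N$ and $q$ falls below $3qN/4$ with probability at most $e^{-q^2N/8}\leq n^{-4}.$ At most $n+N$ blocks of $N$ consecutive integers meet $\{1,\ldots,n\}.$ Hence for large $n,$ with probability at least $1-n^{-2},$ every block of $N$ consecutive integers contains at least $qN/2$ points of $B.$ We work on this event.

Let $t$ attain the minimum in the definition of $V_i,$ and put
\begin{equation*}
g(y)=\int_{|\lambda|<h}e^{-i\lambda y}\F t(\lambda)\,d\nu(\lambda),\qquad y\in\mathbb R.
\end{equation*}
This function is real and bounded, and $\|g^{(k)}\|_\infty\leq h^k\|g\|_\infty$ by Bernstein's inequality. For every integer $j,$
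\begin{equation}
\label{lowpass}
|t_j-g(j)|^2\leq\int_{|\lambda|\geq h}|\F t|^2d\nu\leq V_i/s(h).
\end{equation}
For $j\in B$ we also have $t_j^2\leq V_i\leq K_sV_i/s(h).$ Therefore $\sup_B|g|\leq C(V_i/s(h))^{1/2}.$

Let $k=\lceil2ehN\rceil,$ so that $1\leq k\leq qN/2.$ Fix $y\in\mathbb R.$ From the block that starts at $\lceil y\rceil$ we can select $k$ points of $B$ with consecutive gaps at least $\lfloor qN/(2k)\rfloor\geq qN/(4k).$ All of them lie within distance $N$ of $y.$ The absolute values at $y$ of the corresponding Lagrange basis polynomials sum to at most
\begin{equation*}
\sum_{r=1}^k\frac{(4k/q)^{k-1}}{(r-1)!\,(k-r)!}=\frac{(8k/q)^{k-1}}{(k-1)!}\leq\Big(\frac{8e}q\Big)^k.
\end{equation*}
The remainder in the interpolation formula for $g(y)$ is at most
\begin{equation*}
\frac{N^k}{k!}\|g^{(k)}\|_\infty\leq\Big(\frac{ehN}k\Big)^k\|g\|_\infty\leq\frac12\|g\|_\infty.
\end{equation*}
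Taking the supremum over $y,$ we find that $\|g\|_\infty\leq2(8e/q)^k\sup_B|g|.$ Together with \eqref{lowpass} at $j=i,$ this gives
\begin{equation*}
1=t_i\leq C(8e/q)^k\big(V_i/s(h)\big)^{1/2}.
\end{equation*}
Since $k\leq1+Ch\log n,$ the lemma follows.
\end{proof}

\end{document}
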